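# Balancing the jackknife for universally consistent estimation of mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Xia and Tong estimate mutual information (MI) by maximizing a leave-one-out kernel estimate over its bandwidth. We study when this maximization is safe. With the maximum taken over all bandwidths, their estimator is inconsistent, even for the Gaussian kernel and a positive analytic copula density. We prove that symmetric doubly stochastic weights remove the problem, however they are learned from each variable's unordered sample. For every distribution, the largest of $e^{o(n)}$ such leave-one-out estimates is asymptotically at most the MI. If the log density ratio is bounded, the largest of polynomially many exceeds the oracle estimator by at most $O(\log^4n/n)$ with high probability, with no condition on smoothness or dimension. We then balance a Laplace kernel and maximize over all bandwidths and shrinkage weights. The resulting estimator is strongly consistent for every distribution on a product of separable spaces with bounded metrics of negative type, even when the MI is infinite. For a bounded log density ratio, it also satisfies an oracle inequality.

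jackknife | mutual information | doubly stochastic matrices | universal consistency | oracle inequality

> **Significance.** A tempting way to measure dependence is to try many estimates on the same data and report the largest. Leaving one observation out does not make this safe. It becomes asymptotically safe, for any subexponential number of candidates, when the smoothing weights are symmetric, sum to one, and are computed from each variable separately.

Estimates of MI depend on a resolution, such as a bin width, a number of neighbors or a bandwidth. Kinney and Atwal (1) identified reliable estimation as a main obstacle to the use of MI. Zeng, Xia and Tong (2) proposed an attractive rule: leave each observation out of its own density estimates, and take the largest value obtained as the bandwidth varies. The rule rests on the belief that a leave-one-out estimate cannot systematically exceed its target. Their theory assumes smooth densities and places conditions on the bandwidth.

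Related work falls into three groups. The first proves consistency, efficiency or adaptivity for partition and nearest-neighbor estimators whose smoothing parameter follows a prescribed sequence (3–6). The second lets the data choose the smoothing, as in fastMI (7) and Houghton's metric-space estimator (8). Likelihood cross-validation belongs here, and its behavior is known to depend on support and tails (9, 10). The third obtains lower bounds by evaluating a fitted function on fresh data (11). To our knowledge, these results do not cover leave-one-out estimates with arbitrary data-dependent weights, or the unrestricted maximum of ref. 2.

We show that the belief is false for the weights of ref. 2, and we prove it for symmetric doubly stochastic weights. These weights may be sparse, unstable, and computed from the same observations on which they are evaluated. The main results are Theorems 2 and 3. Theorems 4 and 5 apply them to an explicit estimator.

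Doubly stochastic scaling is due to Sinkhorn (12), and Landa, Coifman and Kluger (13) studied it for kernels with zero diagonal. In refs. 14 and 15 it serves a different purpose, that of coupling the two variables. Our proofs use martingale concentration for permutations (16) and adapt Chatterjee's method of exchangeable pairs (17).

## MI and Its Leave-One-Out Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, $n\ge3$, be independent draws from a law $P$ on a product of measurable spaces, with marginals $\mu$ and $\nu$. If $r=dP/d(\mu\otimes\nu)$ exists, then $MI=E\log r(X,Y)$. Otherwise $MI=\infty$. As in ref. 2, the benchmark is the oracle estimator
$$\hat I_0=\frac1n\sum_i\log r(X_i,Y_i).$$
For nonnegative $n\times n$ matrices $A,B$ with zero diagonal and unit row sums, put
$$J(A,B)=\frac1n\sum_i\log S_i,\qquad S_i=(n-1)\sum_jA_{ij}B_{ij}.\tag{1}$$
The estimator $\widehat{JMI}$ of ref. 2 is the supremum of Eq. 1 over $h>0$ for the following weights. Let $u_i^\star$ be the vector of coordinatewise ranks of $X_i$, divided by $n$. Row $i$ of $A$ is proportional to $\prod_lK\{(u^\star_{il}-u^\star_{jl})/h\}$, $j\ne i$. The matrix $B$ is formed likewise from the scaled ranks $v_i^\star$ of $Y_i$.

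**Theorem 1.** *Let $K$ be a continuously differentiable symmetric density that is nonincreasing on $[0,\infty)$.*

*a) For every $p\ge1$, there is a law on $\mathbb R^p\times\mathbb R^p$ for which $\liminf\widehat{JMI}>MI$ almost surely. Its copula density is continuously differentiable, bounded away from zero, and analytic if $K$ is Gaussian. Given $\delta>0$, for large $p$ one can have $MI<\delta$ and $\liminf\widehat{JMI}>1/\delta$.*

*b) For independent continuous scalar variables, $\liminf\Pr(\widehat{JMI}>n^{-1/2})>0$.*

The proof uses one fixed bandwidth, so it does not contradict results in which $h$ is confined to a shrinking range. It shows that some restriction is needed, both for consistency and for the rate $n^{-3/5}$ under independence.

The failure comes from the column sums. Observations near the boundary receive a different total weight from interior ones. A dependence of amplitude $\varepsilon$ can then raise Eq. 1 by order $\varepsilon$, although its MI is of order $\varepsilon^2$.

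## Balanced Jackknife Estimation of MI

**Balanced Smoothers.** Call a matrix *balanced* if it is symmetric and nonnegative, with zero diagonal and unit row sums. A *balanced smoother* is a measurable map from samples of size $n$ to balanced matrices that respects relabeling:
$$A_{ij}(x_{\sigma(1)},\dots,x_{\sigma(n)})=A_{\sigma(i)\sigma(j)}(x_1,\dots,x_n)\quad\text{for every permutation }\sigma.$$
In a *pair* of smoothers, $A$ is applied to the $X$ sample and $B$ to the $Y$ sample. Each may involve ranks, clustering or a learned representation of its own variable.

**Theorem 2.** *For each $n$, fix a list of $N_n$ pairs of balanced smoothers, where $\log N_n=o(n)$. For every $P$,*
$$\limsup_{n\to\infty}\ \max_{\rm list}J(A,B)\le MI\quad\text{almost surely}.$$

The condition on $N_n$ is sharp. Let $X$ be uniform, let $Y$ be an independent fair coin, and let $B$ average within the two classes of $Y$. Fix $0<\gamma<1$. Split the lowest $\lfloor\gamma n\rfloor$ ranks of $X$ into two groups of size at least two, and let $A$ average within each group and within the remaining observations. There are at most $2^{\gamma n}$ splits, and the one that agrees with $Y$ gives $J\to\gamma\log2$.

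For a bounded log density ratio, the excess over the oracle is much smaller than $n^{-1/2}$.

**Theorem 3.** *Suppose $1/M\le r\le M$. There is a constant $C$, depending only on $M$, such that for every list of $N$ pairs of balanced smoothers and every $t\ge\log n$,*
$$\Pr\Big\{\max_{\rm list}J(A,B)>\hat I_0+\frac{C(t\log n)^2}{n}\Big\}\le Ne^{-t}.$$

**Consistency of the Estimator.** Suppose now that each variable takes values in a separable metric space whose metric $\rho$ is bounded by 1 and has *negative type*. This means that $e^{-\rho/h}$ is a positive semidefinite kernel for every $h>0$. Euclidean, Hilbert, $\ell^1$ and discrete metrics have negative type. Every separable metric space has a topologically equivalent metric of the required kind, namely $\sum_{k\ge1}2^{-k}|\rho_1(x,x_k)-\rho_1(x',x_k)|$, where $\rho_1=\min(\rho,1)$ and $(x_k)$ is dense.

Write $\rho_{ij}=\rho(X_i,X_j)$. There is a unique balanced matrix of the form
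$$A_{ij}(h)=a_ia_je^{-\rho_{ij}/h},\qquad i\ne j,\quad a_i>0.$$
Define $B(h)$ in the same way, and let $S_i(h)$ be as in Eq. 1. The balanced jackknife estimator is
$$\widehat{BJMI}=\sup_{h>0,\ 0\le\theta\le1}\ \frac1n\sum_i\log\{1-\theta+\theta S_i(h)\}.\tag{2}$$
For Euclidean data, the *rank version* takes $\rho_{ij}$ to be the average of $|u^\star_{il}-u^\star_{jl}|$ over coordinates $l$.

**Theorem 4.** *For every Borel law on the product of two such spaces, $\widehat{BJMI}\to MI\in[0,\infty]$ almost surely. The same holds for the rank version under every law on $\mathbb R^p\times\mathbb R^q$.*

This covers discrete, mixed, singular and infinite-dimensional data.

**Accuracy of the Estimator.** Let $R_{ik}=r(X_i,Y_k)$, and let $\|\cdot\|$ be the Frobenius norm. The following risk is the sum of a squared bias and a variance term:
$$\mathcal R_n(h)=E\Big\{\frac{\|A(h)RB(h)-R\|^2}{n^2}+\frac{\|A(h)\|^2\|B(h)\|^2}{n}\Big\}.$$

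**Theorem 5.** *If $1/M\le r\le M$, both versions satisfy*
$$E|\widehat{BJMI}-\hat I_0|\le C_M\Big\{\frac{\log^4n}{n}+\log n\,\inf_{h>0}\mathcal R_n(h)\Big\}.\tag{3}$$
*In particular, under this bound on $r$:*

*a) If $X$ and $Y$ are independent, then $E|\widehat{BJMI}|\le C\log^4n/n$ with an absolute constant $C$.*

*b) Suppose the two supports have covering numbers $O(h^{-d_1})$ and $O(h^{-d_2})$, and $r$ is Hölder of order $s\in(0,1]$. For the metric version, the left side of Eq. 3 is $O(n^{-2s/(2s+d_1+d_2)}\log^4n)$, with no further condition on the marginals.*

*c) Suppose $X,Y$ are continuous scalars whose copula density has bounded second derivatives. For the rank version, the left side of Eq. 3 is $O(n^{-3/5}\log n)$. Hence $\sqrt n(\widehat{BJMI}-MI)$ converges in law to $N(0,\operatorname{Var}\log r(X,Y))$.*

Part c recovers the scalar rate of ref. 2, up to a logarithm, for an unrestricted maximum.

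## Test for Independence

The permutation test based on $\widehat{BJMI}$ has finite-sample level $\alpha$. Its critical value has a bound that does not depend on the data or their dimension.

**Corollary.** *In the setting of Theorem 4, for every dataset and every $\alpha\ge1/n$, the $(1-\alpha)$ quantile of the permutation distribution of $\widehat{BJMI}$ is at most $C\log^4n/n$, with $C$ absolute. At a fixed level, the power tends to one against every dependent law.*

## Discussion

Balanced weights make maximization asymptotically safe for every distribution. For a bounded log density ratio, searching over all bandwidths adds at most a polylogarithmic multiple of $1/n$ to the oracle value. Theorems 2 and 3 apply equally to searches over metrics, subsets of coordinates or representations.

Theorem 4 gives no rate. Indeed $\widehat{BJMI}\le\log(n-1)$, in keeping with the limits on lower bounds for MI in ref. 18. We do not claim that the rates in Theorem 5 are minimax, since higher-order corrections can be faster for smooth densities (19). The logarithms have not been optimized, and numerical performance is not studied here.

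## Appendix

Constants $C$ may change from line to line.

### A. Proof of Theorem 1

Fix $h$ with $K(1/h)=K(0)/2$. For $u,u'\in[0,1]$, put $k(u,u')=K\{(u-u')/h\}>0$ and
$$m(u)=\int_0^1 k(u,u')\,du',\qquad a(u,u')=\frac{k(u,u')}{m(u)},\qquad g(u')=\int_0^1a(u,u')\,du-1.$$
Then $\int g=0$. We claim that $\sigma=\int g^2>0$. Otherwise $\iint k(u,u')m(u')/m(u)=\int m=\iint k$. Symmetrizing and using $x+1/x\ge2$ forces $m$ to be constant. But $m(1/2)>m(0)$.

*Part a.* Take the copula density $c=1+\varepsilon g(u)g(v)$ with small $\varepsilon>0$. Its MI is at most $\iint(c-1)^2=\varepsilon^2\sigma^2$. Let $\tilde g(u)=\int a(u,u')g(u')du'$, so that $\int\tilde g=\sigma$. The empirical law of the scaled ranks converges weakly to $c$ almost surely. At the fixed bandwidth $h$, therefore,
$$J\to\iint c(u,v)\log\{1+\varepsilon\tilde g(u)\tilde g(v)\}\,du\,dv=\varepsilon\sigma^2+O(\varepsilon^2).$$
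This exceeds the MI for small $\varepsilon$. Taking $p$ independent copies of the pair multiplies both the limit and the MI by $p$. The choice $\varepsilon=p^{-3/4}$ gives the last assertion.

*Part b.* Let $\Delta_n$ be the empirical law of the scaled ranks minus the product of its marginals. Its distribution function is uniformly $O_P(n^{-1/2})$ and vanishes on the boundary of the square. Integration by parts gives $|\int\phi\,d\Delta_n|\le\|\partial_u\partial_v\phi\|_\infty O_P(n^{-1/2})$, uniformly in $\phi$. By Riemann approximation,
$$S_i=1+\int a(u_i^\star,u)a(v_i^\star,v)\,d\Delta_n(u,v)+O(1/n).$$
Hence $J=\int\phi_n\,d\Delta_n+O_P(1/n)$, where $\phi_n=n^{-1}\sum_ia(u_i^\star,u)a(v_i^\star,v)$. The mixed derivative of $\phi_n$ converges uniformly to $g'(u)g'(v)$. Thus $J=\int g(u)g(v)\,d\Delta_n+o_P(n^{-1/2})$. The central limit theorem for linear rank statistics with bounded scores (20) gives $\sqrt nJ\to N(0,\sigma^2)$ in law. Finally, $\widehat{JMI}\ge J$. ∎

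### B. Proof of Theorem 2

Assume $MI<\infty$. Take finite partitions of the two spaces into cells of positive mass. Let $\bar r$ be the average of $r$ over each product cell, and let $\bar P=\bar r\,(\mu\otimes\nu)$. Let $n_{ab}$, $n_{a\cdot}$ and $n_{\cdot b}$ be the sample counts. For observation $i$ in cell $(a,b)$, put $q_i=nn_{ab}/(n_{a\cdot}n_{\cdot b})$. Then $\tilde I=n^{-1}\sum_i\log q_i$ is the empirical MI of the table.

**Lemma 1.** *Let $L\ge4$. Under $\bar P^n$, condition on cell labels whose marginal counts are all at least $4L$. For every pair of balanced smoothers,*
$$J\le\tilde I+C\frac{\log L}{L}$$
*with probability at least $1-3e^{-n/(16L^4)}$. The constant $C$ is absolute.*

*Proof.* The conditional law is unchanged by permuting the $X$'s within their cells and, separately, the $Y$'s within theirs. We may therefore fix $A,B$ and take independent uniform label-preserving permutations $\sigma,\pi$. Put
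$$w_{ij}=\frac{(n-1)A_{\sigma(i)\sigma(j)}B_{\pi(i)\pi(j)}}{q_i},\qquad U_i^T=\sum_{j\in T}w_{ij},\qquad U_i=\sum_jw_{ij}.$$
Then $n(J-\tilde I)=\sum_i\log U_i$.

Consider also the model in which all $\sigma(i),\pi(i)$ are independent and uniform on their classes, with expectation $E^*$. Since the columns of $A$ and $B$ sum to one, for all $k,l$,
$$\sum_iE^*\frac{(n-1)A_{\sigma(i)k}B_{\pi(i)l}}{q_i}\le\sum_{a,b}\Big(\sum_{i\in a}A_{ik}\Big)\Big(\sum_{i\in b}B_{il}\Big)=1.\tag{4}$$
The probability that $\sigma$ takes prescribed values at $m$ indices is at most $e^m$ times its value in the independent model, because $N(N-1)\cdots(N-k+1)\ge(N/e)^k$. For two indices the factor is at most $4L/(4L-1)$. The same holds for $\pi$. Hence $E\sum_iU_i\le n(1+1/L)$.

A monomial of degree $m$ in the $w_{ij}$ involves at most $2m$ indices. So, for each set $T$ and each $\gamma>0$,
$$E\prod_{i\notin T}(1+\gamma U_i^T)\le E^*\prod_{i\notin T}(1+e^4\gamma U_i^T)\le e^{e^4\gamma|T|}.\tag{5}$$
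For the last step, condition on the values of $\sigma,\pi$ on $T$, and use independence and Eq. 4.

We need three events.

(i) Apply Eq. 5 with $\gamma=1$ to the at most $(eL/2)^{2n/L}$ sets with $|T|\le2n/L$. Except with probability $e^{-n/L}$, all of them satisfy $\sum_{i\notin T}\log(1+U_i^T)\le Cn\log L/L$.

(ii) Let $T$ be a uniformly random subset. Concavity gives $\log(1+\gamma U_i^T)\ge(U_i^T/U_i)\log(1+\gamma U_i)$ when $U_i>0$. Since $w_{ii}=0$,
$$E_T\sum_{i\notin T}\log(1+\gamma U_i^T)\ge\frac14\sum_i\log(1+\gamma U_i).$$
Apply Jensen's inequality and Eq. 5 with $\gamma=1/L$. Except with probability $e^{-n/L}$, we get $\sum_i\log(1+U_i/L)\le Cn/L$.

(iii) Let $F=\min_T\{L|T|+\sum_{i,j\notin T}w_{ij}\}$. Taking $T$ empty gives $EF\le n(1+1/L)$. Exchanging two values of $\sigma$ or $\pi$ changes $F$ by at most $2L$, since both indices can be added to $T$. Reveal the $2n$ values successively and apply Azuma's inequality. Except with probability $e^{-n/(16L^4)}$, we get $F\le n(1+2/L)$.

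On these events, take the minimizing $T$ in (iii), so that $|T|\le2n/L$. For $x,y\ge0$, maximization over $x$ shows that $\log(x+y)\le x-1+2\log(1+y)$. Therefore
$$\sum_{i\notin T}\log U_i\le F-(n-|T|)+2\sum_{i\notin T}\log(1+U_i^T)\le Cn\frac{\log L}{L}.$$
Also $\sum_{i\in T}\log U_i\le|T|\log L+\sum_i\log(1+U_i/L)\le Cn\log L/L$. ∎

The exponent in Lemma 1 does not depend on the partitions, so we can transfer the bound to $P$. Fix $L$ and put $\eta=1/(64L^4)$. MI is the supremum of the MIs of finite product partitions (21), so we can choose partitions with $E_P\log(r/\bar r)\le\eta$. On the event
$$\sum_i\log(r/\bar r)(X_i,Y_i)\le2\eta n,$$
we have $dP^n/d\bar P^n\le e^{2\eta n}$. Almost surely, this event and the condition on counts hold for all large $n$. The probability that both hold while some pair in the list violates Lemma 1 is at most $3N_ne^{-n/(32L^4)}$, which is summable. Since $\lim\tilde I\le MI$, we obtain $\limsup\max J\le MI+C\log L/L$. Let $L\to\infty$. ∎

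### C. Proof of Theorem 3

It suffices to treat one pair. Constants depend only on $M$. Since $J-\hat I_0\le\log(Mn)$, we may assume that $n$ is large and $(t\log n)^2\le n\log(Mn)$.

We will bound $n(J-\hat I_0)$ by a statistic $G$ with a negative quadratic term. We then show that this term controls the fluctuations of $G$, even under a law tilted toward large $G$.

**Swaps and truncation.** Write $r_{ik}=r(X_i,Y_k)$ and $u_i=1/r_{ii}$. For a statistic $g$, let $g^{ik}$ be its value after exchanging $Y_i$ and $Y_k$, and let $\nabla_{ik}g=g^{ik}-g$. The swap fixes $A$ and exchanges the indices $i,k$ in $B$. For $i\ne k$, a change of variables gives
$$E[g^{ik}]=E[g\,r_{ik}r_{ki}u_iu_k],\qquad E[u_iu_kg^{ik}]=E[u_iu_kg].\tag{6}$$
Put $L=M\{1+2\log(Mn)\}$ and $w(x)=\min\{(n-1)x,L\}$. Define
$$\bar S_i=\sum_jw(A_{ij}B_{ij}),\qquad D_i=u_i\bar S_i-1,\qquad\delta_i=1-\frac1{n-1}\sum_{j,l}w(A_{ij}B_{il})\in[0,1].$$
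Also put $c_{jl}=r_{jl}r_{lj}u_l$ and $\omega_j=(n-1)^{-1}\sum_{l\ne j}c_{jl}$.

**A good event.** Let $\Lambda=C_0t\log n$. Let $\mathcal G$ be the event that, for all $i,k$,
$$\bar S_i\le\Lambda,\qquad\bar S_i^{ik}\le\Lambda,\qquad|\omega_i-1|\le\sqrt{\Lambda/n},\qquad\Big|\frac1{n-1}\sum_{j\ne l}(r_{jl}-1)\Big|\le\Lambda.$$
For large $C_0$ we have $\Pr(\mathcal G^c)\le e^{-30t}$, as follows.

Let $\phi=e^{s\bar S_i/L}$ with $0\le s\le1$. For $j,l\ne i$ we have $\phi^{jl}\le e^2\phi$, so Eq. 6 gives
$$E[w(A_{ij}B_{ij})\phi]\le e^2M^4E[w(A_{ij}B_{il})\phi].$$
Averaging over $l$ and summing over $j$ yields $E[\bar S_i\phi]\le e^2M^4E\phi$. Integration in $s$ gives $Ee^{\bar S_i/L}\le C$. With Eq. 6 and a union bound, this handles the first two conditions.

Given observation $i$, the $c_{il}$ are independent and bounded, with mean one. Hoeffding's inequality handles the third condition. The last sum is a completely degenerate U-statistic of order two with bounded kernel. Such a sum exceeds $Cnx$ in absolute value with probability at most $Ce^{-x}$ (22).

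**The statistic $G$ and the tilt.** We have
$$\log(u_iS_i)\le D_i-\frac{D_i^2}{2(1+|D_i|)}.$$
If no entry of row $i$ is truncated, this is an elementary bound for $\log(1+D_i)$. Otherwise $D_i\ge2\log(Mn)$, and the left side is at most $D_i/2$. Thus, on $\mathcal G$,
$$n(J-\hat I_0)\le G:=\sum_i(D_i-\kappa D_i^2),\qquad\kappa=\frac1{4M\Lambda}.\tag{7}$$

For distinct $i,k,j$, put
$$d_{ikj}=\nabla_{ik}\bar S_j=w(A_{ji}B_{jk})+w(A_{jk}B_{ji})-w(A_{ji}B_{ji})-w(A_{jk}B_{jk}),$$
and set $d_{ikj}=0$ otherwise. Let $\Theta_{ik}=\sum_ju_jd_{ikj}$. On $\mathcal G$, both $\sum_j|d_{ikj}|$ and $n^{-1}\sum_{i,k}|d_{ikj}|$ are at most $4\Lambda$. By Cauchy–Schwarz, for any arrays $x,y$,
$$\frac1n\sum_{i,k,j}|d_{ikj}x_{ik}y_j|\le4\Lambda\Big(\frac1n\sum_{i,k}x_{ik}^2\Big)^{1/2}\Big(\sum_jy_j^2\Big)^{1/2}.\tag{8}$$
Since $\nabla_{ik}D_j=u_jd_{ikj}$ for $j\ne i,k$, on $\mathcal G$ we also have
$$|\nabla_{ik}G|\le|\Theta_{ik}|+C\kappa\sum_j\big(|d_{ikj}D_j|+d_{ikj}^2\big)+C\big(|D_i|+|D_k|+|D_i^{ik}|+|D_k^{ik}|\big)\le C\Lambda.\tag{9}$$

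Let $\lambda=c_0/\Lambda$, where $c_0$ is a small constant. For a number $G_0$ chosen below, put
$$f=\exp\min\{\lambda(G-G_0)_+,5t\},\qquad\langle g\rangle=\frac{E[fg]}{Ef},\qquad e_{ik}=|\nabla_{ik}\log f|.$$
The constants $C$ below do not depend on $c_0$ or $G_0$. On $\mathcal G$, we have $e_{ik}\le\lambda|\nabla_{ik}G|\le1$. Hence $f/e\le f^{ik}\le ef$ and $|\nabla_{ik}f|\le2e_{ik}f$ there.

Everywhere $1\le f\le e^{5t}$, and the expressions multiplying $f$ or $f^{ik}$ below are bounded by $Cn^{10}$. Using an inequality valid on $\mathcal G$ inside an expectation therefore costs at most $O(n^{-15})$. These errors are absorbed by the additive terms in Eqs. 12–15. With this convention, Eq. 6 gives
$$\langle g^{ik}\rangle\le C\langle g\rangle\qquad(g\ge0).\tag{10}$$

We will compare five quantities:
$$\mathcal D=\Big\langle\sum_iD_i^2\Big\rangle,\qquad\Delta=\Big\langle\sum_i\delta_i\Big\rangle,\qquad\mathcal E=\Big\langle\frac1n\sum_{i,k}e_{ik}^2\Big\rangle,$$
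$$\mathcal V=\Big\langle\frac1n\sum_{i,k,j}d_{ikj}^2\Big\rangle,\qquad\mathcal T=\Big\langle\frac1n\sum_{i,k}\Theta_{ik}^2\Big\rangle.$$

**Integration by parts.** Fix a set $H$ of at most two indices and $j\notin H$. Put $\mathsf m_jg=(n-1)^{-1}\sum_lg^{jl}$, where here and in the next two displays $l\notin H\cup\{j\}$. By Eq. 6,
$$E[\phi\,\mathsf m_jg]=\frac1{n-1}\sum_lE[u_jg\,c_{jl}\,\phi^{jl}].$$
Since $(n-1)^{-1}\sum_lc_{jl}=\omega_j+O(1/n)$, it follows that
$$\big|E[\phi(u_jg-\mathsf m_jg)]\big|\le C\,E\Big[|g|\Big\{\sqrt{\Lambda/n}\,|\phi|+\frac1n\sum_l|\nabla_{jl}\phi|\Big\}\Big].\tag{11}$$

**Step 1: the linear term.** Symmetry and the zero diagonals give the exact identity
$$\sum_{k\ne i}\bar S_i^{ik}=\sum_{k\ne i}\Big\{\sum_{j\ne i,k}w(A_{ij}B_{kj})+w(A_{ik}B_{ki})\Big\}=\sum_{j,k}w(A_{ji}B_{jk}).$$
With $H$ empty, on $\mathcal G$ we therefore have
$$\sum_i\mathsf m_i(\bar S_i-r_{ii})=\sum_j(1-\delta_j)-\frac1{n-1}\sum_{i\ne k}r_{ik}\le\Lambda-\sum_j\delta_j.$$
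Apply Eq. 11 at index $i$, with $g=\bar S_i-r_{ii}$ and $\phi=f$. Summing over $i$ and using Cauchy–Schwarz gives
$$\Big\langle\sum_iD_i\Big\rangle\le-\Delta+C\Lambda+C\sqrt{\mathcal D(\Lambda+\mathcal E)}.\tag{12}$$

**Step 2: the effect of a swap on the other rows.** Fix $H=\{i,k\}$ and put $\bar\Theta_{ik}=\sum_{j\notin H}\mathsf m_jd_{ikj}$. Explicitly,
$$\bar\Theta_{ik}=\frac1{n-1}\sum_{\substack{j,l\notin H\\ j\ne l}}\big\{w(A_{ji}B_{lk})+w(A_{jk}B_{li})-w(A_{ji}B_{li})-w(A_{jk}B_{lk})\big\}.$$
Summed over all $j,l$, this expression would equal $\delta_i+\delta_k-\delta_i^{ik}-\delta_k^{ik}$. The omitted terms contribute at most $4A_{ik}+4B_{ik}+C\Lambda/n$ on $\mathcal G$. Since $\|A\|^2,\|B\|^2\le n$, Eq. 10 gives
$$\Big\langle\frac1n\sum_{i\ne k}\bar\Theta_{ik}^2\Big\rangle\le C(\Delta+\Lambda^2).$$

Apply Eq. 11 with $g=d_{ikj}$ and $\phi=f\Theta_{ik}$. Sum over $i,k,j$ and divide by $nEf$. The left sides control $\mathcal T-\langle n^{-1}\sum\Theta_{ik}\bar\Theta_{ik}\rangle$. On the right, write
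$$\nabla_{jl}\phi=\Theta_{ik}\nabla_{jl}f+f^{jl}\nabla_{jl}\Theta_{ik}.$$
The terms containing $|\Theta_{ik}|$ are bounded by Eq. 8, with $y_j=\sqrt{\Lambda/n}+n^{-1}\sum_le_{jl}$. Only summands $j,l$ of $\Theta_{ik}$ change under the swap, so
$$|\nabla_{jl}\Theta_{ik}|\le M\big(|d_{ikj}|+|d_{ikl}|+|d_{ikj}^{jl}|+|d_{ikl}^{jl}|\big).$$
By $2xy\le x^2+y^2$ and Eq. 10, these terms contribute at most $C\mathcal V$. Thus
$$\mathcal T\le C\sqrt{\mathcal T(\Delta+\Lambda^2)}+C\Lambda\sqrt{\mathcal T(\Lambda+\mathcal E)}+C\mathcal V+C,$$
and consequently
$$\mathcal T\le C(\mathcal V+\Delta+\Lambda^3+\Lambda^2\mathcal E).\tag{13}$$

**Step 3: a reverse Poincaré inequality.** Put $Z_j=n^{-1}\sum_{i,k}u_iu_kd_{ikj}$ and $\mathcal Z=\langle\sum_jZ_j^2\rangle$. Since $d_{ikj}^{ik}=-d_{ikj}$, Eq. 6 gives
$$E[\phi Z_j]=-\frac1{2n}\sum_{i,k}E[u_iu_kd_{ikj}\nabla_{ik}\phi].$$
First take $\phi=fD_j$. For $i,k\ne j$, we have $\nabla_{ik}\phi=f^{ik}u_jd_{ikj}+D_j\nabla_{ik}f$. The first term produces squares $d_{ikj}^2$, all with the same sign. Summing over $j$ and using Eq. 8,
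$$\mathcal V\le C\sqrt{\mathcal D\mathcal Z}+C\Lambda\sqrt{\mathcal D\mathcal E}+C.$$
Next take $\phi=fZ_j$. For $i,k\ne j$, the swap changes only those summands of $Z_j$ that have an index in $\{i,k\}$. Hence
$$|\nabla_{ik}Z_j|\le C(p_{ij}+p_{kj}+p_{ij}^{ik}+p_{kj}^{ik}),\qquad p_{ij}=\frac1n\sum_l|d_{ilj}|.$$
Since $\langle\sum_{i,j}p_{ij}^2\rangle\le\mathcal V$, Eqs. 8 and 10 give $\mathcal Z\le C\mathcal V+C\Lambda\sqrt{\mathcal Z\mathcal E}+C$. So $\mathcal Z\le C(\mathcal V+\Lambda^2\mathcal E+1)$. Substitution yields
$$\mathcal V\le C(\mathcal D+\Lambda^2\mathcal E+1).\tag{14}$$

**Step 4: closing the inequalities.** Square Eq. 9 and sum. Use Eq. 8, Eq. 10 and the bound $(\kappa\sum_jd_{ikj}^2)^2\le C\sum_jd_{ikj}^2$ on $\mathcal G$. This gives
$$\mathcal E\le C\lambda^2(\mathcal T+\mathcal V+\mathcal D+1).\tag{15}$$
For small $c_0$, Eqs. 13–15 imply $\mathcal E\le C\lambda^2(\mathcal D+\Delta)+\Lambda$. Insert this in Eq. 12, and decrease $c_0$ so that $C\lambda\le\kappa/2$ in the next display:
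$$\langle G\rangle\le-\Delta-\kappa\mathcal D+C\Lambda+C\sqrt{\Lambda\mathcal D}+C\lambda(\mathcal D+\Delta)\le C_1\Lambda^2.$$
The constant $C_1$ does not depend on $G_0$, so we may take $G_0=C_1\Lambda^2$. Then $E[f(G-G_0)]\le0$. Since $f=1$ when $G\le G_0$,
$$e^{5t}\Pr(G\ge G_0+5t/\lambda)\le E[f(G-G_0)_+]\le E(G_0-G)_+\le Cn^3.$$
Finally, $G_0+5t/\lambda\le C(t\log n)^2$, and $Cn^3e^{-5t}+e^{-30t}\le e^{-t}$ for large $n$. Eq. 7 completes the proof. ∎

### D. Reduction of the supremum to a finite list

Put $\beta=1/h$ and $\mathcal H(A)=\sum_{i,j}A_{ij}\log A_{ij}$. For $\beta\ge0$, let $A^\beta$ minimize
$$\beta\sum_{i,j}\rho_{ij}A_{ij}+\mathcal H(A)\tag{16}$$
over balanced matrices. Strict convexity makes the minimizer unique, continuous in $\beta$ and the distances, and compatible with relabeling. Its off-diagonal entries are positive, since $x\log x$ has slope $-\infty$ at zero. The Lagrange conditions characterize it as $A(h)$. The matrix $A^0$ has off-diagonal entries $1/(n-1)$.

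**Lemma 2.** *There is a list of at most $n^{22}$ pairs of balanced smoothers such that $\widehat{BJMI}\le\max_{\rm list}J+2/n$ for every dataset.*

*Proof.* For any balanced $A'$, the form of $A^\beta$ gives
$$\sum_{i\ne j}A'_{ij}\log\frac{A'_{ij}}{A^\beta_{ij}}=\mathcal H(A')-\mathcal H(A^\beta)+\beta\sum_{i,j}\rho_{ij}(A'_{ij}-A^\beta_{ij}).$$
Take $A'=A^{\beta'}$ with $\beta'>\beta$. Adding the identity with $\beta,\beta'$ exchanged shows that the last sum is nonpositive. By Pinsker's inequality,
$$\Big(\sum_{i,j}|A^{\beta'}_{ij}-A^\beta_{ij}|\Big)^2\le2n\{\mathcal H(A^{\beta'})-\mathcal H(A^\beta)\}.$$
Thus $\mathcal H(A^\beta)$ is nondecreasing, and it lies in $[-n\log n,0]$.

For integers $0\le m\le2n^8\log n$, let $\beta_m$ be the least $\beta$ with $\mathcal H(A^\beta)\ge\mathcal H(A^0)+mn^{-7}/2$, or zero if there is none. Each $A^{\beta_m}$ is a balanced smoother, because $\beta_m$ is invariant under relabeling. Every $A^\beta$ is within $n^{-3}$ of one of them in entrywise $\ell^1$ norm. Do the same for $B$.

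Replacing $A$ by $(1-\theta)A^0+\theta A$ changes $S_i$ to $1-\theta+\theta S_i$. Form the list from all the above matrices and all multiples of $n^{-3}$ in $[0,1]$ as shrinkage weights. Given $(h,\theta)$, approximate $A(h)$, $B(h)$ and $(1-1/n)\theta$. The resulting arguments of the logarithms are at least
$$(1-1/n)\{1-\theta+\theta S_i(h)\}+1/n-3/n^2.$$
Since $n\ge3$, the loss in $J$ is at most $-\log(1-1/n)\le2/n$. ∎

### E. Proofs of Theorem 4 and the Corollary

Theorem 2 and Lemma 2 give $\limsup\widehat{BJMI}\le MI$. For the lower bound, fix $h$ and take $\theta=1$. Implied constants may depend on $h$.

Put $k_0=e^{-1/h}$ and $\Sigma=\sum_ja_j$. The row sums give $k_0(\Sigma-a_i)\le1/a_i\le\Sigma$. Hence $1\ge k_0a_i(n-1)/\Sigma$, so $a_i\le\Sigma/2$ for large $n$. All the $a_i$ are then comparable, and $a_i^2\asymp1/n$. Restore the diagonal by setting $\hat A=A+\operatorname{diag}(a_i^2)$, and define $\hat B$ likewise. These matrices are positive semidefinite, with entries of order $1/n$ and operator norm $1+O(1/n)$.

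A symmetric matrix with positive entries has a symmetric doubly stochastic scaling (12). Choose $z_i>0$ so that $\Pi_{ij}=(n-1)z_i\hat A_{ij}\hat B_{ij}z_j$ is doubly stochastic. By Jensen's inequality,
$$J+O(1/n)=\frac1n\sum_i\log\sum_j\frac{\Pi_{ij}}{z_iz_j}\ge-\frac2n\sum_i\log z_i.$$

Let $f$ be bounded and Lipschitz. Put $f_{jk}=f(X_j,Y_k)$, $\Phi_{jk}=e^{f_{jk}/2}$ and $Z=\operatorname{diag}(z_i)$. The bilinear form $[V,V']=\operatorname{tr}(V^\top\hat AV'\hat B)$ is positive semidefinite. We have $[Z,Z]=n/(n-1)$ and $[\Phi,\Phi]\le\{1+O(1/n)\}\sum_{j,k}e^{f_{jk}}$. Jensen's inequality also gives
$$[Z,\Phi]\ge n\exp\Big\{\frac1n\sum_i\log z_i+\frac1{2n}\sum_{i,j,k}A_{ij}B_{ik}f_{jk}\Big\}.$$
Combining these facts with $[Z,\Phi]^2\le[Z,Z][\Phi,\Phi]$ yields
$$J\ge\frac1n\sum_if_{ii}-\log\Big(\frac1{n^2}\sum_{j,k}e^{f_{jk}}\Big)-\operatorname{Lip}(f)(c_A+c_B)-O(1/n).\tag{17}$$
Here $c_A=n^{-1}\sum_{i,j}A_{ij}\rho_{ij}$, and $c_B$ is its analogue.

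Given $\varepsilon>0$, partition the first space into $m$ sets of diameter at most $\varepsilon$ and a remainder of mass at most $\varepsilon$. Almost surely, every occupied set eventually contains two observations. Compare $A$ in Eq. 16 with the matrix that averages within these sets. Since $\mathcal H(A)\ge\mathcal H(A^0)$, we obtain
$$\limsup_nc_A\le2\varepsilon+h\log(m+1).$$
The same argument applies to $c_B$. In Eq. 17, let $n\to\infty$, then $h\to0$, then $\varepsilon\to0$, along sequences. Almost surely,
$$\liminf\widehat{BJMI}\ge E_Pf-\log E_{\mu\otimes\nu}e^f.$$
By the Donsker–Varadhan formula (21), the supremum of the right side over bounded measurable $f$ is $MI$, whether finite or infinite. Approximation in $L^1(P+\mu\otimes\nu)$ shows that a sequence of bounded Lipschitz functions approaches the same supremum.

For ranks, the distances have negative type. By the Glivenko–Cantelli theorem, they differ uniformly by $o(1)$ from the distances obtained with the true marginal distribution functions. The argument therefore applies to the variables transformed by those functions. This transformation preserves MI, because $F^{-1}(F(\xi))=\xi$ almost surely for any real $\xi$ with distribution function $F$. This proves Theorem 4.

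When $r\equiv1$, section C uses only the invariance of the law under swaps. It therefore applies to a uniform permutation of the $Y$'s in a fixed dataset. Lemma 2 and $t=23\log n$ give the quantile bound in the Corollary. The power statement follows from Theorem 4. ∎

### F. Proof of Theorem 5

We may assume that $n$ is large. Theorem 3 with $t=24\log n$, Lemma 2 and the bound $\widehat{BJMI}-\hat I_0\le\log(Mn)$ give
$$E(\widehat{BJMI}-\hat I_0)_+\le C\log^4n/n.$$
This proves part a, since $\widehat{BJMI}\ge0$ and $\hat I_0=0$ under independence. Because $|x|=2x_+-x$, Eq. 3 now needs only an upper bound on $MI-E\widehat{BJMI}$.

Fix $h$ and use the notation of section C, with $t=\log n$ and without truncation or tilt. Put $V_i=u_i\{1/n+(1-1/n)S_i\}$, so that $V_i\ge1/(Mn)$. The identity in Step 1 becomes $\mathsf m_iS_i=1$. Hence $E[\omega_iV_i]=1=E\omega_i$, and
$$E(V_i-1)=-E[(\omega_i-1)(V_i-1)]\ge-C/n-E(V_i-1)^2.$$
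For $v\ge1/(Mn)$, we have $\log v\ge v-1-C(v-1)^2\log n$. Taking $\theta=1-1/n$ in Eq. 2 therefore gives
$$MI-E\widehat{BJMI}\le C\log n\Big\{\frac1n+\frac1n\sum_iE(S_i-r_{ii})^2\Big\}.\tag{18}$$

Let $W_{ij}=(n-1)A_{ij}B_{ij}$ and $\phi=S_i-(ARB)_{ii}$. Apply Eq. 11 with $H=\{i\}$ and $g=r_{jj}W_{ij}$, and sum over $j\ne i$. Here $\sum_ju_jg=S_i$ and $\sum_j\mathsf m_jg=(ARB)_{ii}+O(S_i/n)$. For $j,l\ne i$, we have $\nabla_{jl}\phi=\nabla_{jl}(W_{ij}+W_{il})$. Thus
$$E\phi^2\le C\sqrt{\Lambda/n}\,E[|\phi|S_i]+CE\sum_jW_{ij}^2+C/n.$$
Since $S_i\le|\phi|+M$, it follows that $E\phi^2\le C\log^2n/n+CE\sum_jW_{ij}^2$.

At most two swaps carry any ordered pair of distinct indices to any other. Eq. 6 therefore gives
$$\frac1nE\sum_{i,j}W_{ij}^2\le\frac{M^8}{n}E\big[\|A\|^2\|B\|^2\big].$$
With one swap, it similarly gives
$$\frac1n\sum_iE(ARB-R)_{ii}^2\le\frac{M^4}{n^2}E\|ARB-R\|^2.$$
Substitution in Eq. 18 proves Eq. 3.

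*Part b.* Partition the $X$ sample into $N\le Ch^{-d_1}$ cells of diameter at most $h$. For distinct $j,j'$ in one cell, the triangle inequality gives
$$1=A_{jj'}+a_{j'}\sum_{l\ne j,j'}a_le^{-\rho_{j'l}/h}\le A_{jj'}+e\,a_{j'}/a_j.$$
For all but at most one $j'$, we have $A_{jj'}\le1/2$. For those $j'$, we get $a_{j'}\ge a_j/(2e)$ and $A_{ij'}\ge A_{ij}/(2e^2)$ whenever $i\ne j'$. If the cell of $j$ contains $m$ observations, the row sums therefore imply
$$A_{ij}\le2e^2/m,\qquad\text{and}\qquad a_j^2\le4e^4/m\ \text{ if }m\ge3.\tag{19}$$
It follows that $\|A\|^2\le\sum_j\max_iA_{ij}\le CN$.

Entries involving a cell with at most two observations have total weight at most $4N$. All other entries with $\rho_{ij}>2h\log n$ are at most $C/n^2$. Hence
$$\frac1n\sum_{i,j}A_{ij}\rho_{ij}^{2s}\le C\{(h\log n)^{2s}+N/n\}.$$
The same bounds hold for $B$. Jensen's inequality and the Hölder condition give
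$$\mathcal R_n(h)\le C\{(h\log n)^{2s}+h^{-d_1-d_2}/n\}.$$
Take $h=n^{-1/(2s+d_1+d_2)}$.

*Part c.* Take $h=n^{-1/5}$ and index the $X$ sample by rank. Let $k$ be the probability distribution on $\mathbb Z\setminus\{0\}$ proportional to $e^{-|m|/(nh)}$, and set $k(0)=0$. The matrix $A^*_{ij}=k(i-j)$ has row sums $s_i\le1$, with $\sum_i(1-s_i)\le Cnh$.

Write $A_{ij}=A^*_{ij}e^{\psi_i+\psi_j}$. Eq. 19, applied to cells containing order $nh$ consecutive ranks, gives $\psi_i\le C$. Thus $A\le CA^*$ entrywise, and
$$\sum_{i\ne j}\frac{(A_{ij}-A^*_{ij})^2}{A^*_{ij}}\le C\sum_{i\ne j}(A_{ij}-A^*_{ij})\log\frac{A_{ij}}{A^*_{ij}}=2C\sum_i(1-s_i)\psi_i\le Cnh.$$
Every row of $A$ or $A^*$ gives $(j-i)/n$ a second moment of at most $Ch^2$. By the symmetry of $k$ and Cauchy–Schwarz,
$$\Big\{\sum_jA^*_{ij}\frac{j-i}{n}\Big\}^2\le Ch^2(1-s_i).$$
Another application of Cauchy–Schwarz to the last two displays gives
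$$\frac1n\sum_i\Big\{\sum_jA_{ij}\frac{j-i}{n}\Big\}^2\le Ch^3.$$

Let $R^\star$ be the copula density evaluated at the scaled ranks. Taylor's formula gives $\|AR^\star-R^\star\|^2\le Cn^2h^3$, and likewise for $R^\star B-R^\star$. Also $E\|R-R^\star\|^2\le Cn$, and $A,B$ are contractions. Together with $\|A\|^2,\|B\|^2\le C/h$, this yields
$$\mathcal R_n(h)\le C\{h^3+1/(nh^2)\}=O(n^{-3/5}).$$
The limit law follows from the central limit theorem for $\hat I_0$. ∎
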